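# Matrix Completion from a Random Submatrix: A Tower for Least Squares and a Cubic Law for Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a partially known matrix must be read to estimate the optimal value of rank-$k$ matrix completion, when nothing is assumed about the pattern of known entries or the size of the factors. For least squares and every $k\ge3$, additive accuracy $\epsilon$ in the normalized objective requires, in the worst case, a number of entries that is a tower of twos of height $\Omega_k(\epsilon^{-1/2})$. This holds even for binary data. For bounded quasi-convex losses, such as clipped or truncated squares, a random submatrix with $\tilde O(k^3/(\rho\epsilon^2))$ rows and columns gives expected error $\epsilon$ per known entry, where $\rho$ is the fraction of known entries. Any solution of the submatrix extends to the whole matrix with comparable loss. For large $k$ and small $\epsilon$, this number of rows is optimal up to logarithms among all algorithms, for truncated squares and for the number of mismatches on real-valued data.

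*Key words:* Matrix Completion, Stochastic Approximation, Sample Complexity

## 1. Introduction

Large matrix completion problems are often attacked by sampling rows and columns. Bertsimas and Li (2018) use this idea to scale a cutting plane method to matrices with a million rows and a million columns. In their model the objective is regularized, and one factor consists of $k$ columns selected from a known feature matrix. Their analysis makes no distributional assumption, and its sample sizes do not grow with the matrix. We ask whether the same principle holds for the classical problem from which they start, where both factors are unknown.

Let $\mathbf A$ be an $n\times m$ matrix that is known on a set $\Omega$ of density $\rho=|\Omega|/(nm)$. Let $\ell_{ij}(x)$ be the cost of predicting $x$ for $A_{ij}$. The problem is

$$
\mathrm{OPT}=\inf_{\operatorname{Rank}(\mathbf X)\le k}\mathcal L(\mathbf X),\qquad 
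\mathcal L(\mathbf X)=\frac1{nm}\sum_{(i,j)\in\Omega}\ell_{ij}(X_{ij}).\tag{1}
$$

The standard choice is least squares, $\ell_{ij}(x)=(x-A_{ij})^2$. For ratings in $[0,1]$ one may instead clip $x$ to $[0,1]$ before measuring the error. Although this looks like a minor modeling decision, it determines whether sampling has a usable worst-case guarantee.

We make three contributions.

1. For least squares with binary data and any $k\ge3$, we prove that estimating OPT within $\epsilon$ can require a number of entries that is a tower of height $\Omega_k(\epsilon^{-1/2})$. The bound covers adaptive algorithms with unlimited computation.
2. For bounded quasi-convex losses, we prove that a random $g\times g$ submatrix determines OPT with expected error $\tilde O(\sqrt{\rho k^3/g})$. We give an algorithm, SubComplete, that extends any solution of the submatrix to the whole matrix.
3. We prove that this rate is optimal up to logarithms, simultaneously in $k$, $\rho$ and $g$, whenever it is below the trivial bound $\rho$. The lower bound holds for large $k$, real-valued data, and losses such as truncated squares. The exponent of the rank is therefore three.

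Section 2 treats least squares. Section 3 presents SubComplete and the matching bounds for bounded losses, and Section 4 concludes. The proofs for Section 3 are in the appendices.

### Literature

Estimating an optimum from a random subinstance goes back to Goldreich et al. (1998) and Alon et al. (2003). Barak et al. (2011) treat larger finite alphabets and sparser instances. The optimal sample size $\Theta(\epsilon^{-2})$ was recently obtained for Max-Cut by Bender and Krauthgamer (2026) and He (2026), and for constraint problems of fixed arity and alphabet by Bei and Wu (2026). In (1) the variables range over all of $\mathbb R^k$, so these results do not apply.

Cohen-Addad et al. (2024) give approximation schemes over the reals for the number of mismatches. They find their core rows and columns by enumeration rather than by sampling. Krauthgamer and Sasson (2003) and Balcan et al. (2019) test whether a fully known matrix has rank at most $k$, which takes only $\tilde O(k^2/\epsilon)$ entries. Srebro et al. (2004) count sign patterns to obtain generalization from $\tilde O(k(n+m))$ random entries, a number that grows with the matrix.

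For least squares, Gillis and Glineur (2011) observe that the infimum in (1) need not be attained. The additive guarantees of Bhaskara et al. (2021) depend on the norm of the solution they compete with. Section 2 shows how large that norm can be.

Our proofs borrow several ideas. The first construction stacks levels of exponentially growing size, as in Gowers (1997). It uses graphs whose long paths survive deletions, in the spirit of Erdős et al. (1975) and the multiscale instances used by Guruswami et al. (2008). The upper bound combines Maurey's sampling argument (Pisier 1981) with sign patterns and chaining. The cubic lower bound uses bit extraction (Bartlett et al. 1998), locally dense codes (Dumer et al. 2003) and moment matching (Cai and Low 2011).

## 2. Least Squares Matrix Completion

In this section $\ell_{ij}(x)=(x-A_{ij})^2$. We state the lower bound, construct the hard matrix, and then analyze it.

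### 2.1. A Tower-Type Lower Bound

A *query* $(i,j)$ returns $A_{ij}$ or reports that it is missing. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(L+1)=2^{\operatorname{tow}(L)}$.

**Theorem 1.** *For every $k\ge3$ there is $c_k>0$ with the following property. For every $L\ge1$ there is a square partial matrix with known entries in $\{0,1\}$ and $\mathrm{OPT}=0$. It has an $N\times N$ rectangle of missing entries, with $N\ge3\operatorname{tow}(L)$, such that revealing zeros on any perfect matching of the rectangle raises OPT to at least $3c_k^2/L^2$.*

*Consequently, let $0<\epsilon\le c_k^2$. Any randomized algorithm that estimates OPT within $\epsilon$ with probability at least $2/3$ on every binary partial matrix makes at least $\operatorname{tow}(\lfloor c_k/\sqrt\epsilon\rfloor)$ queries on some input.*

The construction repeats one mechanism. A row that takes the values 0 and 1 on two nearly parallel columns must be long. Errors on long rows are expensive, so even a sparse set of entries in such rows acts as a set of hard constraints. These constraints force some columns to be exponentially longer still. The long columns force two rows to be nearly parallel, and the argument restarts with rows and columns exchanged.

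### 2.2. The Construction

Constants in $O(\cdot)$ depend only on $k$. We fix, in this order and depending only on $k$, a small $\delta>0$, a large power of two $h_1\ge256$, and a small $\delta_0\in(0,\delta/10]$. Set

$$h_{l+1}=2^{h_l/16},\qquad N=8^{h_L}.$$

Every $h_l$ is a power of two, and $h_{l+1}/32\ge2^{h_l/32}$. Hence $N\ge3\operatorname{tow}(L)$.

A *type* is a set of rows, or of columns, with identical data. A *family* consists of $N$ rows or $N$ columns, split evenly into types. A *single* is a family with one type. To *join* a row type and a column type with a given value is to reveal that value in all entries between them.

The *frame* consists of $k$ row singles and $k$ column singles, joined according to the identity matrix. To *pin* coordinate $r$ of a type to a value is to join the type, with that value, to the $r$th frame single on the opposite side. Coordinates are numbered modulo $k$, and $\mathbf e_r$ is the $r$th unit vector.

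There are $L$ levels. Level $l$ has *pumps* and *nodes*, which are columns for odd $l$ and rows for even $l$. It also has *links*, which lie on the opposite side. Write $h=h_l$.

**Nodes.** For each $s\in[k]$ and $a\in\{1,2\}$ there is a family with types $v^s_{i,a}$, $i\in\{0,1\}^h$. There are also singles $v^s_{\mathrm{src},a}$ and $v^s_{\mathrm{snk},a}$, the source and the sink. All of these are pinned to $\mathbf e_{s+a}$ in every coordinate except $s$. Coordinate $s$ of the source is pinned to 1.

**Pumps.** For each $r\in[k]$ there are two singles $p_r,p'_r$, pinned to $\mathbf e_r$ in every coordinate. If $l>1$, both are joined to the sink $v^s_{\mathrm{snk},1}$ of level $l-1$ for each $s\ne r$. The value is 1 if $r=s+1$ and 0 otherwise.

**Links.** We use three lists of arcs. The first two are $(\mathrm{src},i)$ and $(i,\mathrm{snk})$ for $i\in\{0,1\}^h$. The third has one arc $(i^-,i^+)$ for each triple $x,y\in\{0,1\}^h$, $\lambda\in[h]$, where

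$$
i^-=(x_1,\dots,x_{\lambda-1},0,x_{\lambda+1},\dots,x_h),\qquad 
i^+=(x_1,\dots,x_{\lambda-1},1,y_{\lambda+1},\dots,y_h).
$$

For each $s$, each $a$ and each list, there is a family with one type per arc. The link of the arc $(i,j)$ is joined

- with value 0 to $v^s_{i,3-a}$, to $v^s_{j,a}$, and to every $p_r$ with $r\notin\{s,s+a\}$;
- with value 1 to $p'_{s+3-a}$.

Since $k\ge3$, the index $s+3-a$ differs from $s$ and $s+a$.

In every family the number of types is a power of two that is at most $N$. There are at most $16kL$ families, and we add empty rows and columns so that $n=m=16kLN$. The rectangle of Theorem 1 lies between the sink $v^1_{\mathrm{snk},1}$ of level $L$ and the first frame single on the opposite side.

The third list is chosen for the following property.

**Lemma 1.** *Let $\phi:\{0,1\}^h\to\mathbb Z$ satisfy $\phi(i^-)<\phi(i^+)$ on at least 90% of the third list. Then $\phi$ takes at least $e^{0.08h}$ values.*

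*Proof.* Draw an arc uniformly, and condition on $\lambda$ and $x_1,\dots,x_{\lambda-1}$. Then $\phi(i^-)$ and $\phi(i^+)$ are independent. Let $\Gamma$ be the total variation distance between their laws. Replacing the second variable by an independent copy of the first shows that $\phi(i^-)<\phi(i^+)$ has conditional probability at most $1/2+\Gamma$. Hence $\mathbb E\Gamma\ge0.4$.

Let $Y$ be a uniform string, and let $\phi$ take $d$ values. The chain rule for mutual information and Pinsker's inequality give

$$
\ln d\ge\sum_{\lambda=1}^h I\big(\phi(Y);Y_\lambda\mid Y_1,\dots,Y_{\lambda-1}\big)\ge\frac h2\,\mathbb E\Gamma^2\ge0.08h.\qquad\square
$$

### 2.3. Proof of Theorem 1

**Step 1: The optimum is zero without the matching.** Give the frame the unit vectors. In each level, list the source, then the strings in lexicographic order, then the sink. Assign them the numbers $t_i=1,R,R^2,\dots$ in this order. Every arc $(i,j)$ then has $t_j\ge Rt_i$. Take

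$$
v^s_{i,a}=\mathbf e_{s+a}+t_i\mathbf e_s,\qquad p_r=\mathbf e_r,\qquad p'_r=\mathbf e_r+\eta\sum_{r'\ne r}\mathbf e_{r'},
$$

and give the link of $(i,j)$ the vector $\eta^{-1}(\mathbf e_{s+a}-\mathbf e_s/t_j)$.

The errors of the pins are at most $\eta$. The errors of the links are at most $1/(\eta R)$ when $\eta\le1$. The errors between the pumps and the previous sinks are at most $\eta(1+t)$, where $t$ is the number assigned to those sinks. Level by level, choose $\eta$ small and then $R$ large. All errors become arbitrarily small, so $\mathrm{OPT}=0$.

**Step 2: One vector per type.** Now reveal the matching. Suppose that $\mathbf X=\mathbf U\mathbf V^T$, with $k$ columns in each factor, has total squared error at most $\delta_0^2N^2$. We derive a contradiction.

Choose a uniformly random pair of the matching to represent its two types. Choose independent uniform representatives for all other types. By averaging, some choice satisfies

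$$
\sum_{\text{joins}}\frac{(\text{error})^2}{KK'}+\frac{(\text{error on the matched pair})^2}{N}\le\delta_0^2,\tag{2}
$$

where $K,K'$ are the numbers of types in the two families of a join. From now on each type denotes the factor vector of its representative.

By (2), joins between singles have error at most $\delta_0$. Joins between links and nodes of level $l$ have error at most $\delta4^{h_l}$, because $KK'\le8^{h_l}2^{h_l}$. Call a node or link *faulty* if one of its joins to the frame or to a pump has error above $\delta$. The fractions of faulty types, summed over all node and link families, are at most $\delta_0^2/\delta^2\le1/100$. No single is faulty.

The frame submatrix is $\mathbf I+O(\delta)$. When analyzing level $l$, we change the factorization so that the frame vectors opposite its nodes are exactly $\mathbf e_1,\dots,\mathbf e_k$. The pins of nodes and pumps then constrain their coordinates directly. Only two coordinate systems occur, and norms in the two differ by a factor of at most 2. In either system, a fully pinned single is within $O(\delta)$ of its pinned value.

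We prove by induction that, for every $r$, the pumps of level $l$ satisfy

$$
\|p'_r-\kappa p_r\|\le\tfrac12\,4^{-h_l}\quad\text{for some }|\kappa|\le2.\tag{3}
$$

For $l=1$, take $\kappa=1$. The left side is at most $2\sqrt k\,\delta_0$, so (3) holds by the choice of $\delta_0$. Assume (3) at level $l$, and fix $s$.

**Step 3: Each link doubles a coordinate.** Let $t_{i,a}$ be coordinate $s$ of $v^s_{i,a}$. Consider a link $u$ of an arc $(i,j)$, and suppose that neither $u$ nor its two nodes are faulty. With $r=s+3-a$ we have $u\cdot(p'_r-\kappa p_r)\ge1-3\delta\ge1/2$. By (3), $\|u\|\ge4^{h_l}$.

The unit vector $\bar u=u/\|u\|$ therefore has inner product at most $\delta$ in absolute value with every vector to which $u$ is joined with value 0. The pumps give $\bar u_r=O(\delta)$ for all $r\notin\{s,s+a\}$. The two nodes then give

$$
\bar u_s\,t_{i,3-a}=O(\delta),\qquad \bar u_{s+a}+\bar u_s\,t_{j,a}=O(\delta).
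$$

If $|t_{i,3-a}|\ge1/2$, then $\bar u_s=O(\delta)$, and so $|\bar u_{s+a}|\ge3/4$. For small $\delta$ we obtain $|\bar u_st_{j,a}|\ge1/2$ and $|\bar u_st_{i,3-a}|\le1/4$. Thus

$$
|t_{i,3-a}|\ge\tfrac12\quad\Longrightarrow\quad|t_{j,a}|\ge2|t_{i,3-a}|.\tag{4}
$$

**Step 4: The sinks are long.** Put $\tau(i)=\min_a|t_{i,a}|$, so that $\tau(\mathrm{src})\ge1/2$. Call a string *good* if its two nodes, its two links from the source and its two links to the sink are not faulty. At least 99% of the strings are good. By (4), good strings satisfy $1\le\tau(i)\le\tau(\mathrm{snk})/2$.

A random endpoint of a random arc in the third list is a uniform string. Hence at least 97% of these arcs have two good endpoints and no faulty link. On such arcs (4) gives $\tau(i^+)\ge2\tau(i^-)$.

Apply Lemma 1 to the function that equals $\lfloor\log_2\tau(i)\rfloor$ on good strings and 0 elsewhere. It takes at most $\log_2\tau(\mathrm{snk})$ values. Therefore, for every $s$,

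$$
\tau(\mathrm{snk})\ge T_l:=2^{\exp(0.08h_l)}.\tag{5}
$$

**Step 5: The next pumps are nearly parallel.** Stay in the coordinates of level $l$. The pumps $p_r,p'_r$ of level $l+1$ equal $\mathbf e_r+O(\delta)$. For each $s\ne r$, their inner products with the sink $t_{\mathrm{snk},1}\mathbf e_s+O(1)$ are at most 2 in absolute value. By (5), their $s$th coordinates are $O(1/T_l)$.

Let $\kappa$ be the ratio of their $r$th coordinates. Then $|\kappa|\le2$ and $\|p'_r-\kappa p_r\|=O(1/T_l)$ in both coordinate systems. Since $h_{l+1}\le\exp(0.05h_l)$ and $h_1$ is large, (3) holds at level $l+1$.

**Step 6: Conclusion.** By (5) at level $L$, the error on the matched pair is at least $T_L>\sqrt N$. This contradicts (2). Hence, with the matching,

$$\mathrm{OPT}\ge\frac{\delta_0^2}{(16kL)^2}=:\frac{3c_k^2}{L^2}.$$

Take $L=\lfloor c_k/\sqrt\epsilon\rfloor$, so that the gap is at least $3\epsilon$. Run an algorithm with at most $q$ queries on the matrix without the matching. A uniformly random matching meets one of its queries with probability at most $q/N$. Otherwise the algorithm behaves identically on the two matrices. Success probability $2/3$ thus requires $q\ge N/3$. $\square$

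The theorem also bounds the size of near-optimal solutions. A completion of the first matrix with loss at most $c_k^2/L^2$ must have an entry of size $\Omega_k(\sqrt N)$. Otherwise its loss would remain below $3c_k^2/L^2$ after the matching is revealed.

## 3. SubComplete: Sampling under a Bounded Loss

In this section we show that the obstruction disappears when the loss is bounded, and we determine the resulting sample size. The letters $C$ and $c$ denote positive absolute constants.

### 3.1. Introduction of SubComplete

**Definition 1.** The losses are **admissible** if every $\ell_{ij}$ maps $\mathbb R$ to $[0,1]$ and its sublevel sets are intervals. We set $\ell_{ij}=0$ outside $\Omega$.

Examples are clipped squares for data in $[0,1]$, truncated squares $\min\{(x-A_{ij})^2,1\}$, the sign error, and the mismatch loss $\mathbf 1\{x\ne A_{ij}\}$. Continuity is not required.

As in Bertsimas and Li (2018), we eliminate the row factor. For $\mathbf V\in\mathbb R^{m\times k}$ with rows $\mathbf v_j$, define

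$$
\alpha_i(\mathbf V)=\inf_{\mathbf u\in\mathbb R^k}\frac1m\sum_{j=1}^m\ell_{ij}(\mathbf u\cdot\mathbf v_j),\qquad 
c(\mathbf V)=\frac1n\sum_{i=1}^n\alpha_i(\mathbf V).
$$

Then $\mathrm{OPT}=\inf_{\mathbf V}c(\mathbf V)$. All samples are uniform and drawn with replacement, and repeated indices count as separate rows or columns. For a sample $G$ of rows, $c_G(\mathbf V)$ is the average of $\alpha_i(\mathbf V)$ over $G$. For a sample $F$ of columns, $\mathrm{OPT}_{G,F}$ is the value of (1) on the submatrix $G\times F$, normalized by its own size.

> **Algorithm 1 (SubComplete).** The inputs are sample sizes $f,g$ and a tolerance $\tau>0$.
>
> 1. Draw a sample $G$ of $g$ rows and two samples $F,F'$ of $f$ columns, independently.
> 2. By any method that uses only the submatrix $G\times F$, compute a rank-$k$ factorization for it. Denote its row vectors by $\hat{\mathbf u}_i$ and its loss by $\hat{\mathcal L}$.
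> 3. For every column $j$, choose $\mathbf v_j$ to minimize $\frac1g\sum_{i\in G}\ell_{ij}(\hat{\mathbf u}_i\cdot\mathbf v)$ within $\tau$.
> 4. For every row $i$, choose $\mathbf u_i$ to minimize $\frac1f\sum_{j\in F'}\ell_{ij}(\mathbf u\cdot\mathbf v_j)$ within $\tau$.
> 5. Return $\mathbf X=\mathbf U\mathbf V^T$ in factored form.

### 3.2. Main Theoretical Results

We first show that one sample of rows is accurate for all column factors at once.

**Theorem 2.** *For every partial matrix with admissible losses, a sample $G$ of $g$ rows satisfies*

$$
\mathbb E\sup_{\mathbf V\in\mathbb R^{m\times k}}|c_G(\mathbf V)-c(\mathbf V)|\le\Delta(g):=C\sqrt{\frac{\rho\,k^3\log^3(2g)}{g}}.
$$

The supremum ranges over $mk$ unbounded parameters, yet $m$ does not appear. In particular, under an admissible loss, the bound holds simultaneously for all selections of $k$ out of $p$ known features, whatever the value of $p$. Appendix A gives the proof.

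Applying Theorem 2 to rows and then to columns yields the guarantee for the algorithm, proved in Appendix B.

**Theorem 3.** *For every partial matrix with admissible losses,*

$$
\mathbb E\,|\mathrm{OPT}_{G,F}-\mathrm{OPT}|\le\Delta(f)+\Delta(g).
$$

*Whatever method is used in Step 2, the output of SubComplete satisfies*

$$
\mathbb E\max\{\mathcal L(\mathbf X)-\hat{\mathcal L},0\}\le2\Delta(f)+\Delta(g)+2\tau.
$$

The proof suggests where three powers of $k$ come from. About $k$ columns suffice to evaluate a row, each column has $k$ coordinates, and about $k$ bits of each coordinate can matter. Our last result shows that all three powers are needed.

**Theorem 4.** *Let $\ell_{ij}(x)=\psi(x-A_{ij})$. Assume either that $\psi(t)=\mathbf 1\{t\ne0\}$, or that $\psi:\mathbb R\to[0,1]$ is continuous with $\psi(0)=0$ and $\psi(t)\to1$ as $|t|\to\infty$. There are absolute constants $c,k_0$ such that the following holds for all $k\ge k_0$, $0<\rho\le1$ and $g\ge1$.*

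*For every randomized estimator of OPT that reads at most $g$ adaptively chosen rows, there is a real partial matrix of density at most $\rho$ on which, with probability at least $1/3$, its error is at least*

$$
\frac{c}{\log^2(k/\rho)}\min\left\{\rho,\sqrt{\frac{\rho k^3}{g}}\right\}.
$$

By transposition, the same bound holds for columns. Appendix C gives the proof. Its matrices have entries of widely varying magnitude, and we do not claim the cubic lower bound for data on a fixed rating scale.

### 3.3. Sampling Size

An error of $\epsilon$ per known entry is an error of $\epsilon\rho$ in (1). By Theorem 3, it suffices to take

$$
f=g=O\!\left(\frac{k^3}{\rho\epsilon^2}\log^3\frac{2k}{\rho\epsilon}\right).
$$

For the losses of Theorem 4, $k\ge k_0$ and $\epsilon<c/\log^2(k/\rho)$, every method needs

$$
g=\Omega\!\left(\frac{k^3}{\rho\epsilon^2\log^4(k/\rho)}\right)
$$

rows in the worst case. Thus a matrix can be subsampled until an average row and column retain about $k^3/\epsilon^2$ known entries, and in general no further.

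SubComplete reads at most $gm+fn$ entries. It solves one completion problem whose size depends only on $k$, $\rho$ and $\epsilon$, followed by $n+m$ independent regressions in $k$ variables. These subproblems are nonconvex, and we make no claim that they can be solved in time polynomial in $k$.

## 4. Conclusions

Sampling rows and columns is a valid method for matrix completion under any bounded quasi-convex loss, with no assumption on the pattern or the factors. Over this class of losses the worst-case sample size is cubic in the rank, up to logarithms. For least squares with $k\ge3$, any guarantee that is independent of the matrix size needs at least a tower of entries. We leave open whether any such guarantee exists for least squares, and what happens for $k\le2$.

## Appendix A: Proof of Theorem 2

We may assume $k\le g$, since the left side is always at most $2\rho$. Let $\rho_i$ be the fraction of known entries in row $i$.

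Replace each $\ell_{ij}$ by $\lceil g\ell_{ij}\rceil/g$. This changes $\alpha_i$ by at most $\rho_i/g$, and the expected supremum by at most $2\rho/g$. The new loss is admissible. Its value at $x$ is determined by the signs of $x-\theta$ for $\theta$ in a set $\Theta_{ij}$ of at most $2g$ thresholds.

For a sample $F$ of $t$ columns, define $\alpha_i^F(\mathbf V)$ like $\alpha_i(\mathbf V)$, with the average taken over $F$.

**Lemma 2.** *For any admissible losses and any fixed $i$ and $\mathbf V$,*

$$
\mathbb E_F\sup_{\mathbf u}\Big|\frac1t\sum_{j\in F}\ell_{ij}(\mathbf u\cdot\mathbf v_j)-\frac1m\sum_{j=1}^m\ell_{ij}(\mathbf u\cdot\mathbf v_j)\Big|^2\le\frac{Ck\rho_i}{t}.
$$

*In particular, $\mathbb E_F|\alpha_i^F(\mathbf V)-\alpha_i(\mathbf V)|^2\le Ck\rho_i/t$.*

*Proof.* Fix $y\in[0,1]$, and consider the sets $\{j:\ell_{ij}(\mathbf u\cdot\mathbf v_j)>y\}$ for $\mathbf u\in\mathbb R^k$. On any $s\ge k$ columns, such a set is determined by the position of $\mathbf u$ relative to $2s$ hyperplanes. There are at most $(Cs/k)^k$ positions, so the class has VC dimension $O(k)$. All its sets lie within the known entries of row $i$.

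We use the following maximal inequality (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). If a class of VC dimension $d\ge1$ consists of subsets of a set of probability $\rho_i$, then the largest deviation of its empirical frequencies over $t$ samples has second moment at most $Cd\rho_i/t$. Writing $\ell=\int_0^1\mathbf 1\{\ell>y\}\,dy$ and applying Minkowski's inequality proves the lemma. $\square$

**Lemma 3.** *For the rounded losses and fixed $G$ and $F$, the vector $(\alpha_i^F(\mathbf V))_{i\in G}$ takes at most $\exp(Ck^2t\log(2gkt))$ values as $\mathbf V$ varies.*

*Proof.* For $i\in G$, form a matrix $\mathbf M_i$ with $k+1$ columns. Its rows are the $k+1$ unit vectors and the vectors $(\mathbf v_j,-\theta)$ for $j\in F$ and $\theta\in\Theta_{ij}$.

The set $\{\operatorname{sign}(\mathbf M_i\mathbf z):z_{k+1}>0\}$ determines $\alpha_i^F(\mathbf V)$. For a matrix of full column rank, the signs of the maximal minors determine all sign vectors of its column space (Björner et al. 1999, Section 3.5).

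Over all $i\in G$ there are at most $S=g(2gt+k+1)^{k+1}$ such minors. Each is a polynomial of degree at most $k$ in at most $kt$ variables. Any $S$ polynomials of degree at most $d$ in $w$ real variables have at most $(CdS)^w$ sign vectors (Pollack and Roy 1993). Substituting gives the claim. $\square$

Now fix $G$, and let $\rho_G$ be the average of $\rho_i$ over $G$. We may assume $\rho_G>0$. Use the norm $\|\mathbf a\|^2=\frac1g\sum_ia_i^2$ on $\mathbb R^g$. The vectors $\boldsymbol\alpha(\mathbf V)=(\alpha_i(\mathbf V))_{i\in G}$ lie in the ball of radius $r=\sqrt{\rho_G}$.

Let $r/\sqrt g\le\delta\le r$, and take a largest $\delta$-separated set of these vectors. Denote its size by $P(\delta)$. Choose $t=\lceil C'k\rho_G/\delta^2\rceil$ with $C'$ large. By Lemma 2 and Markov's inequality, each member satisfies $\|\boldsymbol\alpha^F-\boldsymbol\alpha\|\le\delta/3$ with probability at least $1/2$.

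Some fixed $F$ therefore works for at least half of the members, and their vectors $\boldsymbol\alpha^F$ are distinct. Since $t\le Ckg$ and $k\le g$, Lemma 3 gives

$$
\log P(\delta)\le Ck^3\rho_G\,\delta^{-2}\log(2g).
$$

For independent random signs $\sigma_i$, Dudley's entropy bound gives

$$
\mathbb E_\sigma\sup_{\mathbf V}\Big|\frac1g\sum_{i\in G}\sigma_i\alpha_i(\mathbf V)\Big|
\le\frac C{\sqrt g}\Big(r+\int_{r/\sqrt g}^{r}\sqrt{\log P(\delta)}\,d\delta\Big)
\le C\sqrt{\frac{\rho_Gk^3\log^3(2g)}g}.
$$

By symmetrization, $\mathbb E\sup|c_G-c|$ is at most twice the expectation of the left side. Finally, $\mathbb E\sqrt{\rho_G}\le\sqrt\rho$. $\square$

## Appendix B: Proof of Theorem 3

Let $Z_1=\sup_{\mathbf V}|c_G(\mathbf V)-c(\mathbf V)|$. Let $Z_2$ be the corresponding supremum for the transpose of the submatrix $G\times[m]$, with sample $F$. Theorem 2 gives $\mathbb EZ_1\le\Delta(g)$. Applied conditionally on $G$ and combined with Jensen's inequality, it also gives $\mathbb EZ_2\le\Delta(f)$.

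The optimum on $G\times[m]$ is within $Z_1$ of OPT and within $Z_2$ of $\mathrm{OPT}_{G,F}$. This proves the first claim.

For the row vectors $\hat{\mathbf u}_i$, the optimal column losses average at most $\hat{\mathcal L}$ over $F$. They therefore average at most $\hat{\mathcal L}+Z_2$ over all columns. After Step 3,

$$
c(\mathbf V)\le c_G(\mathbf V)+Z_1\le\hat{\mathcal L}+Z_1+Z_2+\tau.
$$

In Step 4, the loss of row $i$ exceeds $\alpha_i(\mathbf V)$ by at most $\tau$ plus twice the uniform deviation in Lemma 2. Since $F'$ is independent of $\mathbf V$, the expected average excess is at most $\tau+2\sqrt{Ck\rho/f}$. This is at most $\tau+\Delta(f)$ when the constant in $\Delta$ is large enough. $\square$

## Appendix C: Proof of Theorem 4

We build a matrix whose column factor stores $\Omega(k^3)$ bits, and whose test rows each read one bit. Rows and columns first carry weights that sum to one on each side, and an entry has the product weight. Notation is local to this appendix.

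### C.1. Storing Bits in a Real Number

Let $N=2^h$ be the largest power of two with $5N\le k$, and let $d=\lfloor N/(6h)\rfloor$. Take a prime $P\in(N,2N)$, and let $\mathbf H$ be the $d\times N$ integer matrix with $H_{ab}=b^{a-1}\bmod P$. Any $d$ of its columns are independent modulo $P$, and hence over $\mathbb R$.

On $\{0,1\}^N$, the map $\mathbf x\mapsto\mathbf H\mathbf x$ takes at most $(2N^2)^d\le2^{N/2}$ values. Fix a value $\mathbf y$ with at least $2^{N/2}$ binary preimages. Since $\sum_{i\le N/10}\binom Ni<2^{N/2}$, the Sauer–Shelah lemma gives a set $R$ of at least $N/10$ coordinates on which these preimages realize every binary pattern.

Let $\mathcal Z$ be the set of real solutions of $\mathbf H\mathbf x=\mathbf y$ with at most $d$ nonbinary coordinates. It is finite, because the binary coordinates determine the others. Fix $\boldsymbol\omega$ such that $\mathbf x\mapsto\boldsymbol\omega\cdot\mathbf x$ is injective on $\mathcal Z$.

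An *address* is a triple $\beta=(a,b,r)\in[N]\times[N]\times R$. The number of addresses is $D=\Theta(k^3)$.

### C.2. The Matrix

Split $\mathbf u\in\mathbb R^k$ into $\mathbf z\in\mathbb R^N$, vectors $\mathbf w^\lambda,\mathbf x^\lambda\in\mathbb R^{N/2^\lambda}$ for $0\le\lambda\le h$, and unused coordinates. Each column has an intended linear functional of $\mathbf u$.

A *block* for a linear map $\Phi:\mathbb R^k\to\mathbb R^e$, $e\le k$, consists of $3k$ columns of equal weight. Its $j$th functional is $\boldsymbol\gamma_j\cdot\Phi\mathbf u$, where $\boldsymbol\gamma_j=(1,j,\dots,j^{e-1})$. Any $k$ of these values determine $\Phi\mathbf u$. Put $\mu=1/(144h)$. The columns are as follows.

- The *frame* block and the *guard* block both have $\Phi\mathbf u=\mathbf u$. Each has weight $1/3$.
- There are $2N$ *binary* columns, two for each coordinate of $\mathbf x^0$. Each has weight $1/(12N)$.
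- The *answer* column has functional $x^h$ and weight $\mu$.
- The *main* block has $\Phi\mathbf u=(\mathbf z,\mathbf H\mathbf x^0,w^h-\boldsymbol\omega\cdot\mathbf x^0)$.
- There are $4h$ *switch* blocks. For each $\lambda\in[h]$, two compute $\mathbf w^\lambda$ minus the first or second half of $\mathbf w^{\lambda-1}$. Two do the same for $\mathbf x$.
- The *memory* block has $\Phi\mathbf u=\mathbf w^0-\mathbf M^T\mathbf z$. The matrix $\mathbf M\in\mathbb R^{N\times N}$ is chosen by the solution and does not enter the data.

The last $4h+2$ blocks share the weight $1/6-\mu$ equally, so each has weight at least $3\mu$.

Some entries will be *soft*, a notion specified below. There are three groups of *anchor* rows. Each group has weight $0.33$, spread equally over $2k2^{m_0}$ rows, where $m_0$ is the number of columns. An anchor has an intended vector, and its known entries are the intended functionals evaluated at that vector.

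- In group 1, any $k$ of the vectors span $\mathbb R^k$. All columns outside the memory are known.
- In group 2, the vectors lie in $\{\mathbf z=\mathbf 0\}$, and any $k$ of them span this subspace. The frame and the memory are known.
- In group 3, any $k$ of the vectors span $\mathbb R^k$. The frame is known and the memory is soft.

For each address $\beta=(a,b,r)$ and each $\sigma\in\{0,1\}$ there is a *test* row. Its weight is $(1+(-1)^\sigma\theta_\beta)/(200D)$, where $\boldsymbol\theta\in[-1,1]^D$ is a parameter. Its entries are

- the values corresponding to $\Phi\mathbf u=(\mathbf e_a,\mathbf y,0)$ in the main block;
- zeros in the memory block, and in the $2h$ switch blocks that together express $w^h=w^0_b$ and $x^h=x^0_r$;
- 0 and 1 in the two binary columns of each coordinate;
- $\sigma$ in the answer column;
- soft entries in the guard block.

Under the mismatch loss, soft entries are missing. Under a continuous $\psi$, they are known with value 0, and we rescale the data using a small $\lambda_0$ and a large $\Lambda$:

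| Rows | Factor | Columns | Factor |
|---|---|---|---|
| groups 1 and 2 | $\Lambda^2$ | guard | $\lambda_0/\Lambda$ |
| test rows | $\Lambda$ | memory | $1$ |
| group 3 | $\lambda_0$ | all others | $\Lambda$ |

Scaling rows and columns preserves rank. We may therefore keep the unscaled data and scale the residuals instead. A soft entry then costs $\psi(\lambda_0X_{ij})$. The residual of every other known entry is multiplied by a factor that tends to infinity with $\Lambda$.

**Lemma 4.** *For every $\xi>0$, one can choose $\lambda_0$ and $\Lambda$ so that, for all $\boldsymbol\theta$, the weighted optimum is within $\xi$ of*

$$
\Psi(\boldsymbol\theta)=\frac1{100}\Big[\frac1{12}+\frac\mu2\Big(1-\frac1D\sum_\beta|\theta_\beta|\Big)\Big].
$$

*Proof. Upper bound.* For each $(a,b)$, choose a binary solution $\mathbf x^{ab}$ of $\mathbf H\mathbf x=\mathbf y$ whose coordinate $r\in R$ is the answer of the heavier test row at $(a,b,r)$. Set $M_{ab}=\boldsymbol\omega\cdot\mathbf x^{ab}$. Use the intended functionals and anchor vectors. Give both test rows at $(a,b,r)$ the vector with $\mathbf z=\mathbf e_a$, $\mathbf w^0=\mathbf M^T\mathbf e_a$ and $\mathbf x^0=\mathbf x^{ab}$, with the other parts set by their switches.

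Each test row misses half of the binary columns, of total weight $1/12$. The lighter row also misses the answer. There are finitely many such solutions, so their soft entries cost at most $\xi$ when $\lambda_0$ is small. Fix this $\lambda_0$.

*Lower bound.* By compactness, it suffices to bound the limit inferior of the loss along a sequence with $\Lambda\to\infty$ in which $\boldsymbol\theta$ converges and each entry of $\mathbf X$ converges in $[-\infty,\infty]$. For the mismatch loss, use a constant sequence.

A soft entry *fails* if its limit is infinite. Any other known entry fails if its limit differs from its value. The loss of a failing entry tends to 1. We show that the failing entries have weight at least $\Psi(\boldsymbol\theta)$.

In each anchor group, at least half of the rows have a set of failing columns that is shared by $k$ or more rows of the group. Choose the lightest such set, and call $k$ rows that share it the *witnesses* of the group. Let $B$ be the union of the three chosen sets. The failures of the anchors weigh at least $0.165\operatorname{wt}(B)$. If $\operatorname{wt}(B)\ge1/9$, this exceeds $\Psi(\boldsymbol\theta)$. We may thus assume $\operatorname{wt}(B)<1/9$, so at least $k$ frame columns lie outside $B$.

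On $k$ such columns, the witnesses of group 1 have an invertible limit. Eventually, we can therefore factor $\mathbf X$ so that these witnesses have exactly their intended vectors. The following facts then hold in turn.

- Every column outside $B$ and outside the memory converges to its intended functional.
- The witnesses of groups 2 and 3 converge to their intended vectors, by their frame entries.
- Every memory column outside $B$ converges, by the witnesses of group 3.
- Its limit has the form $\boldsymbol\gamma_j\cdot\mathbf w^0-\boldsymbol\zeta_j\cdot\mathbf z$ for some $\boldsymbol\zeta_j$, by the witnesses of group 2.

*Charge* each test row the weight of all columns that lie in $B$ or in which it fails. In total this overcharges by at most $\operatorname{wt}(B)/100$, which the anchors cover. It remains to show that every test row is charged at least $1/12$, and that one row at each address is charged at least $1/12+\mu$.

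A row with fewer than $k$ uncharged guard columns is charged at least $2/9>1/12+\mu$. For any other test row the factor vector converges, and its limit fits every uncharged entry that is known and not soft. At least one binary column of each coordinate is then charged, which gives $1/12$.

Suppose both rows at an address are charged less than $1/12+\mu$. Then each fits the answer column. Each has fewer than $k$ charged columns in every one of its main, switch and memory blocks. Each also has fewer than $12N\mu=N/(12h)$ nonbinary coordinates in $\mathbf x^0$. Hence both limits satisfy their main and switch equations, and both have $\mathbf x^0\in\mathcal Z$.

The two rows have the same $\mathbf z$ and share at least $k$ uncharged memory columns. They therefore have the same $\mathbf w^0$, and so the same $w^h=\boldsymbol\omega\cdot\mathbf x^0$. Injectivity gives the same $\mathbf x^0$, and then the same $x^h$. This is impossible, because their answers are 0 and 1. $\square$

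### C.3. Estimating the Optimum

The column weights are rational, so we realize them by repeating columns. This does not change the optimum.

Place $T=\lceil1/\rho\rceil$ copies of the matrix along a diagonal, with all other entries missing. Each row now has density at most $\rho$. There are $D'=DT$ addresses, each with its own $\theta_\beta$. The copies can be optimized separately. By Lemma 4, the weighted optimum is within $\xi$ of a constant minus

$$
\frac{\mu}{200T}\cdot\frac1{D'}\sum_\beta|\theta_\beta|.\tag{6}
$$

Form the input by drawing $n$ rows independently according to their weights. As $n\to\infty$, its OPT converges in probability to the weighted optimum, uniformly in $\boldsymbol\theta$. An estimator that reads $g$ rows sees at most $g$ independent draws, however it chooses them.

Let $J$ be the least even integer above $2\log_2(10D')$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $J$ moments agree and whose means of $|t|$ differ by at least $c/J$. This follows from Lemma 1 of Cai and Low (2011) and Bernstein's theorem on polynomial approximation of $|t|$. Put $\eta=\min\{1,\sqrt{D'/g}\}$. Under hypothesis $H\in\{0,1\}$, draw the numbers $\theta_\beta/\eta$ independently from $\nu_H$.

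The sampled anchors and addresses have the same law under both hypotheses. Condition on them, and suppose that address $\beta$ occurs $s$ times, with answers $\sigma_1,\dots,\sigma_s$. Relative to the uniform law, these answers have density

$$
\mathbb E\prod_{l=1}^s\big(1+(-1)^{\sigma_l}\theta_\beta\big)=\sum_{S\subseteq[s]}\mathbb E\big[\theta_\beta^{|S|}\big]\prod_{l\in S}(-1)^{\sigma_l}.
$$

By Parseval's identity, the squared total variation distance between the two laws is at most $\sum_{r>J}\binom sr\eta^{2r}$. We have $\mathbb E\binom sr\le(g/D')^r/r!$ and $\eta^2g/D'\le1$. The expectation of this bound is thus at most $\sum_{r>J}1/r!\le2^{-J}$. Summing over addresses, the two laws of the whole sample are within $D'2^{-J/2}\le0.1$ in total variation.

The means of $\frac1{D'}\sum_\beta|\theta_\beta|$ under the two hypotheses differ by at least $c\eta/J$. Its standard deviation is at most $\eta/\sqrt{D'}$, which is negligible in comparison when $k\ge k_0$. Take $\xi$ small and then $n$ large. By (6), there are two intervals at distance at least $c\mu\eta/(JT)$ such that, under each hypothesis, OPT lies in its own interval with probability at least $0.95$.

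Suppose that on every input the estimator has error below half of this distance with probability above $2/3$. It then identifies each hypothesis with probability above $0.63$, which contradicts the bound $0.1$. Finally,

$$
\frac{\mu\eta}{JT}\ge\frac{c}{\log^2(k/\rho)}\min\Big\{\rho,\sqrt{\frac{\rho k^3}{g}}\Big\}.\qquad\square
$$

## References

Alon N, Fernandez de la Vega W, Kannan R, Karpinski M (2003) Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* 67.

Balcan MF, Li Y, Woodruff DP, Zhang H (2019) Testing matrix rank, optimally. *SODA*.

Barak B, Hardt M, Holenstein T, Steurer D (2011) Subsampling mathematical relaxations and average-case complexity. *SODA*.

Bartlett PL, Maiorov V, Meir R (1998) Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.

Bei X, Wu W (2026) The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468.

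Bender I, Krauthgamer R (2026) Optimal sample complexity for Max-Cut. arXiv:2611.03205.

Bertsimas D, Li ML (2018) Interpretable matrix completion: A discrete optimization approach. arXiv preprint.

Bhaskara A, Ruwanpathirana AK, Wijewardena M (2021) Additive error guarantees for weighted low rank approximation. *ICML*.

Björner A, Las Vergnas M, Sturmfels B, White N, Ziegler GM (1999) *Oriented Matroids*, 2nd ed. (Cambridge University Press).

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cohen-Addad V, Fan C, Ghoshal S, Lee E, de Mesmay A, Newman A, Wang TC (2024) A PTAS for $\ell_0$-low rank approximation: Solving dense CSPs over reals. *SODA*.

Dumer I, Micciancio D, Sudan M (2003) Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inform. Theory* 49.

Erdős P, Graham RL, Szemerédi E (1975) On sparse graphs with dense long paths. *Comput. Math. Appl.* 1.

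Gillis N, Glineur F (2011) Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32.

Goldreich O, Goldwasser S, Ron D (1998) Property testing and its connection to learning and approximation. *J. ACM* 45.

Gowers WT (1997) Lower bounds of tower type for Szemerédi's uniformity lemma. *Geom. Funct. Anal.* 7.

Guruswami V, Manokaran R, Raghavendra P (2008) Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. *FOCS*.

He S (2026) Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.

Krauthgamer R, Sasson O (2003) Property testing of data dimensionality. *SODA*.

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Pollack R, Roy MF (1993) On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.

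Srebro N, Alon N, Jaakkola T (2004) Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).
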